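# Efficiency Limits of Nonparametric Instrument Model Averaging under Bounded Concurvity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric instrument model averaging builds an instrument from marginal regressions of the exposure. We ask how much asymptotic efficiency it can guarantee if each submodel may contain up to $q$ instruments and the weights are the best ones for the true distribution. We assume homoskedastic errors, an additive reduced form and a concurvity index of at most $\kappa$. The submodels are treated as known, and the worst case is taken over all numbers of instruments. With fully nonparametric submodels, the worst-case efficiency is exactly $4/(\kappa+\kappa^{-1})^2$ for every $q$. With additive submodels it obeys a tangent law. Put $\theta=2\log q/(\pi\sqrt\kappa)$ and let $q,\kappa\to\infty$. The worst-case efficiency is asymptotic to $4\kappa^{-1}\tan^2\theta$ if $\limsup\theta<\pi/2$, and tends to one if $\liminf\theta>\pi/2$. Explicit weights that need no estimation approach these limits. The limits persist for linear reduced forms and smooth instrument densities, where ordinary two-stage least squares is efficient.

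**Keywords:** Additive model, Concurvity, Instrumental variable, Model averaging, Worst-case efficiency.

## 1 Introduction

In a homoskedastic linear structural equation, the efficient instrumental variable (IV) is the regression of the exposure on all the instruments (Chamberlain, 1987). This regression is hard to estimate, and a common remedy is to combine smaller first-stage models (Kuersteiner and Okui, 2010; Seng and Li, 2022). Building on Li et al. (2015), Chen et al. (2023) proposed nonparametric instrument model averaging (NIMA). It smooths the exposure against one instrument at a time and combines the fits by least squares. They showed that the weights converge to the optimal ones and derived the asymptotic variance of the second-stage estimator.

That optimality is relative to the chosen submodels. It leaves open how far the variance can be from the efficiency bound, and whether larger submodels close the gap. The difficulty is concurvity, the dependence among functions of different instruments (Buja et al., 1989; Guo and Zhang, 2022). For linear models, averages over all subsets of a given size were studied by Elliott et al. (2013) and, for IV regression, by Lee and Shin (2021). The main expansion of Lee and Shin assumes that the subset regressions approximate the reduced form well on average. Wan et al. (2025) gave a minimax lower bound for estimating optimal averaging weights. We are not aware of earlier sharp bounds on what the optimal weights themselves can deliver.

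We give such bounds for additive reduced forms under bounded concurvity. Enlarging fully nonparametric submodels does not improve the worst case at all. Enlarging additive submodels helps slowly. When $q\to\infty$ and $\log q=o(\sqrt\kappa)$, the guarantee improves on that of NIMA by the factor $(4/\pi^2+o(1))\log^2q$. For large $\kappa$, it rises from near zero to near one at $\log q\sim\pi^2\sqrt\kappa/4$.

Several tools come from elsewhere. Analyticity in a Bernoulli inclusion probability is known for homogenized coefficients (Duerinckx and Gloria, 2016), and our quantitative version uses the augmented space of Mookerjee (1973). Truncating a Taylor series after a conformal change of variable is classical; see Barvinok (2016). The least favorable models use a standard limit for random projections (Dereziński et al., 2020) and the secret sharing scheme of Shamir (1979). The main new step shows that any weights which remain stable on these models behave like an average over random subsets containing at most a fraction $\sin^2\theta$ of the instruments.

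## 2 Methods

All variables are centered and square integrable. The model is

$$Y=X\beta+\epsilon,\qquad X=m(\mathbb Z)+e,\qquad \mathbb Z=(Z_1,\dots,Z_d). \tag{1}$$

Each $Z_k$ may be a vector, although scalar instruments suffice for all our negative results. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Let $H_k$ be the space of centered square-integrable functions of $Z_k$, and let $H=H_1+\dots+H_d$. For a number $\kappa>1$ we impose the following conditions.

(C1) $E(\epsilon\mid\mathbb Z)=E(e\mid\mathbb Z)=0$ and $E(\epsilon^2\mid\mathbb Z)=\sigma^2>0$.

(C2) $m\in H$ and $m\ne0$.

(C3) There are Hilbert norms $|\cdot|_k$ on the spaces $H_k$ such that, for all $f_k\in H_k$,
$$\sum_k|f_k|_k^2\le\Big\|\sum_kf_k\Big\|^2\le\kappa\sum_k|f_k|_k^2 .$$

We call the infimum of the admissible $\kappa$ the concurvity index. For a joint density on a cube, it is at most the ratio of the maximum to the minimum of the density, as one sees by using Lebesgue variances for $|\cdot|_k^2$. For a Gaussian copula, it is at most the condition number of the correlation matrix (Lemma 2). Applying (C3) to single components gives

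$$\kappa^{-1}\sum_k\|f_k\|^2\le\Big\|\sum_kf_k\Big\|^2\le\kappa\sum_k\|f_k\|^2 . \tag{2}$$

Thus the index lies between the usual condition number of the additive model and its square root.

For $S\subset\{1,\dots,d\}$, the *fully nonparametric submodel* is $Q_Sm=E(X\mid Z_k,\,k\in S)$. The *additive submodel* is $P_Sm$, where $P_S$ is the orthogonal projection onto $\sum_{k\in S}H_k$. For $S=\{k\}$ both equal the marginal regression $P_km$.

The IV estimator with instrument $G(\mathbb Z)$ has asymptotic variance $\sigma^2\|G\|^2/\langle G,m\rangle^2$, and the efficiency bound is $\sigma^2/\|m\|^2$. Let $T$ stand for $P$ or $Q$. The best average of submodels with at most $q$ instruments then has relative efficiency

$$\operatorname{eff}=1-\min_\omega\frac{\big\|m-\sum_{1\le|S|\le q}\omega_ST_Sm\big\|^2}{\|m\|^2}. \tag{3}$$

The weights are arbitrary real numbers and may depend on the whole distribution. For $q=1$, $\sigma^2/(\|m\|^2\operatorname{eff})$ is the variance in Theorem 3 of Chen et al. (2023).

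Let $\mathcal E_{\rm full}(q,\kappa)$ and $\mathcal E_{\rm add}(q,\kappa)$ be the infima of (3), for $T=Q$ and $T=P$ respectively, over all $d$ and all models satisfying (C1) to (C3).

Call a model *smooth linear* if the $Z_k$ are scalar with a positive $C^\infty$ joint density on a compact box, $m=Z_1+\dots+Z_d$, and the marginal regressions are linearly independent. Such models meet the smoothness and rank conditions of the low-dimensional theory of Chen et al. (2023). Linear two-stage least squares is efficient in them.

### 2.1 Worst-case Efficiency: Fully Nonparametric Submodels

**Theorem 1** *For every $\kappa>1$ and $q\ge1$,*
$$\mathcal E_{\rm full}(q,\kappa)=\frac4{(\kappa+\kappa^{-1})^2}.$$
*Under (C1) to (C3), the equally weighted instrument $\sum_kP_km$ has at least this efficiency. The infimum is unchanged if only smooth linear models are admitted.*

The guarantee follows from the inequality of Kantorovich (1948). The converse says that it cannot be improved by optimizing the weights, even after adding all $q$-variate regressions.

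### 2.2 Worst-case Efficiency: Additive Submodels

Define
$$\theta=\frac{2\log q}{\pi\sqrt\kappa}.$$

**Theorem 2** *Let $q\to\infty$ and $\kappa\to\infty$.*

*(i) If $\limsup\theta<\pi/2$, then*
$$\mathcal E_{\rm add}(q,\kappa)=(1+o(1))\,\frac{4\tan^2\theta}{\kappa}.$$

*(ii) If $\liminf\theta>\pi/2$, then $\mathcal E_{\rm add}(q,\kappa)\to1$.*

*Both statements also hold if only smooth linear models are admitted.*

In part (i), $q$ may grow arbitrarily slowly. When $\theta\to0$ the formula becomes $16\log^2q/(\pi^2\kappa^2)$, against about $4/\kappa^2$ for NIMA. Guaranteeing any fixed efficiency in $(0,1)$ requires submodels of size $\exp\{(\pi^2/4+o(1))\sqrt\kappa\}$, and that size suffices.

These statements concern population instruments. We do not bound the dimension or the Hölder constants of the least favorable models, and we make no claim when $\theta\to\pi/2$.

### 2.3 Weights That Approach the Limit

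Consider the operator polynomial on $H$
$$F(t)=\sum_St^{|S|}(1-t)^{d-|S|}P_S .$$
For $t\in[0,1]$, it averages the additive fits on random subsets that retain each instrument with probability $t$. We imitate this ensemble using only small subsets.

Define $a>0$ by $\cosh a=(\kappa+1)/(\kappa-1)$. Then $a\ge2/\sqrt\kappa$, and $a\sqrt\kappa\to2$ as $\kappa\to\infty$. For $b>0$ let
$$\mathcal D_b=\{t\in\mathbb C:|t|+|1-t|<\cosh b\}=\{\sin^2(w/2):|\operatorname{Im}w|<b\},$$
and put

$$\varphi_b\big(\sin^2(w/2)\big)=\prod_{n=-\infty}^{\infty}\tanh^2\frac{\pi(w-2\pi n)}{4b}. \tag{4}$$

The product is even and $2\pi$-periodic in $w$, so it defines an analytic function near the closed ellipse. It has modulus one on the boundary, and its only zero is a simple one at $t=0$. Hence it maps $\mathcal D_b$ conformally onto the unit disc.

Fix $\delta\in(0,1)$, and set $b=(1-\delta)a$, $\theta_1=\min\{(1-\delta)^2\theta,\pi/2\}$ and $t_1=\sin^2\theta_1$. Expand $t^{|S|}(1-t)^{d-|S|}$ in powers of $\varphi_b(t)$, discard the powers above $q$, and evaluate at $t_1$. Call the result $\omega_S$. It is real, depends on $S$ only through $|S|$, and vanishes for $|S|>q$.

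**Theorem 3** *Suppose (C3) holds, $\kappa\ge2$ and $q\ge2$. There is a constant $C_\delta$, depending only on $\delta$, such that with $\eta_q=C_\delta\,q\exp(-q^\delta)$,*
$$(1-\eta_q)F(t_1)\preceq\sum_{|S|\le q}\omega_SP_S\preceq(1+\eta_q)F(t_1).$$

The error is multiplicative and uniform in both $d$ and $\kappa$, which is what permits slowly growing $q$ in Theorem 2. The weights can be large and of either sign. We do not study their finite-sample behavior.

## 3 A Gaussian Example

Large losses occur in the instrument design simulated by Chen et al. (2023), with a different reduced form. Let $d$ be even, and let the $Z_k$ be jointly normal with unit variances and common correlation $\rho\in(0,1)$. Let $g_1$ and $g_2$ be the unit vectors proportional to $\sum_k(-1)^kZ_k$ and $\sum_k(Z_k^2-1)$. They are eigenvectors of $\sum_kP_k$, with eigenvalues $\lambda_1=1-\rho$ and $\lambda_2=1+(d-1)\rho^2$, and $\|P_kg_i\|^2=\lambda_i/d$.

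Take $m=\sqrt{\pi_1}\,g_1+\sqrt{\pi_2}\,g_2$ with $\pi_1=1-\pi_2=\lambda_2/(\lambda_1+\lambda_2)$. Each $P_k$ preserves Hermite degree. Weights with mean $\bar\omega$ therefore have squared error at least $\sum_i\pi_i(1-\bar\omega\lambda_i)^2$, with equality for equal weights. So NIMA has efficiency exactly $4\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$, while linear two-stage least squares has efficiency $\pi_1$. For $d=200$ and $\rho=0.8$ these are $0.006$ and $0.998$.

## SUPPLEMENTARY MATERIAL

### S1 Proof of Theorem 3 and of the guarantees

Let $B=\sum_kP_k$. By (2), its spectrum on $H$ lies in $[\kappa^{-1},\kappa]$. If a self-adjoint operator $V$ on $H$ has spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$, then
$$\Big\|I-\frac{2V}{\lambda_-+\lambda_+}\Big\|\le\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.$$
Hence the instrument $Vm$ has efficiency at least

$$4\lambda_-\lambda_+/(\lambda_-+\lambda_+)^2. \tag{5}$$

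Taking $V=B$ gives the guarantee in Theorem 1.

**Lemma 1** *Assume (C3).*

*(a) For $t\in[0,1]$, $\;tB(1-t+tB)^{-1}\preceq F(t)\preceq I$.*

*(b) Let $g\in H$, $\nu=\langle g,Bg\rangle$, $t\in\mathcal D_a$ and $\ell=|t|+|1-t|$. Then*
$$|\langle g,F(t)g\rangle|\le\ell^3\,\Gamma\,|t|(1+\kappa|t|)^2\nu,\qquad \Gamma=\frac{\cosh a-1}{\cosh a-\ell}.$$

*Proof.* (a) The upper bound is clear. For $f\in H$,
$$\|P_Sg\|^2\ge2\Big\langle g,\sum_{k\in S}P_kf\Big\rangle-\Big\|\sum_{k\in S}P_kf\Big\|^2 .$$
The right side averages to $2t\langle g,Bf\rangle-t^2\|Bf\|^2-t(1-t)\langle f,Bf\rangle$. Take $f=(1-t+tB)^{-1}g$.

(b) Let $\mathbb H$ be the orthogonal sum of the spaces $(H_k,|\cdot|_k)$, and let $J:\mathbb H\to H$ add the components. Then $A=J^*J$ satisfies $I\preceq A\preceq\kappa I$. Write $A=D+N$, where $D$ is the block diagonal part, so that $\|N\|\le\kappa$. Put $C=\frac{\kappa+1}2I-A$, so that $\|C\|\le\frac{\kappa-1}2$.

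Let $\Xi$ project onto the blocks in $S$. The inverse of $\Xi A\Xi$ on those blocks is
$$R=\sum_{n\ge0}\Big(\frac2{\kappa+1}\Big)^{n+1}\Xi(C\Xi)^n,$$
and $P_S=JRJ^*$. For $f=(P_kg)_k\in\mathbb H$ we have $J^*g=Df$ and $\|f\|^2\le\langle f,Df\rangle=\nu$. Since $\Xi Df=\Xi A\Xi f-\Xi N\Xi f$,

$$\langle g,P_Sg\rangle=\langle f,\Xi Df\rangle-\langle f,\Xi N\Xi f\rangle+\langle f,\Xi NRN\Xi f\rangle. \tag{6}$$

Sum (6) with the weights $t^{|S|}(1-t)^{d-|S|}$. The first two terms give $t\nu-t^2\langle f,Nf\rangle$, which has modulus at most $(|t|+\kappa|t|^2)\nu$.

For the third term, let $\xi=vv^\top$ with $v=(\sqrt t,\sqrt{1-t})^\top$, using any square roots and no conjugation. Then $\xi^2=\xi$, $\xi_{11}=t$ and $\|\xi\|=\ell$. Let $\xi_k$ act as $\xi$ on the $k$th factor of $(\mathbb C^2)^{\otimes d}$, and let $\Omega=(1,0)^{\otimes d}$. Then
$$\Omega^\top\xi_{k_1}\cdots\xi_{k_n}\Omega=t^{|\{k_1,\dots,k_n\}|},$$
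which is also the weighted sum of the indicator that $k_1,\dots,k_n\in S$.

Let $\hat\Xi$ act as $I\otimes\xi_k$ on the $k$th block of $\mathbb H\otimes(\mathbb C^2)^{\otimes d}$. It is a symmetric idempotent of norm $\ell$. Define $\hat R$ by the series for $R$ with $\hat\Xi$ in place of $\Xi$, so that $\|\hat R\|\le\ell\Gamma$. Expanding in blocks shows that the third term sums to $\mathbf y^\top\hat R\,\mathbf y$, where $\mathbf y=\hat\Xi N\hat\Xi(f\otimes\Omega)$.

The diagonal blocks of $N$ vanish, and the vectors $\xi_l\Omega-t\Omega$ are orthogonal to one another and to $\Omega$. Therefore
$$\|\mathbf y\|^2=\ell|t|^2\Big(|t|\,\|Nf\|^2+|1-t|\sum_l\|Nf_l\|^2\Big)\le\ell|t|^2(\kappa^2|t|+\kappa\ell)\nu,$$
where we used $\|Nf_l\|^2\le\|Af_l\|^2\le\kappa\langle f_l,Df_l\rangle$. Adding the bounds proves (b), since $\ell,\Gamma\ge1$. ∎

*Proof of Theorem 3.* Let $h(t)=\langle g,F(t)g\rangle=\sum_jh_j\varphi_b(t)^j$. On $\partial\mathcal D_b$ we have $\ell\le3$ and, by convexity of $\cosh$, $\Gamma\le1/\delta$. For $w=x+ib$ with $x$ real, $\kappa|t|$ is at most an absolute constant times $1+x^2/b^2$. The logarithmic derivative of the $n$th factor of (4) has modulus $\pi/\{b\cosh(\pi(x-2\pi n)/2b)\}$. Cauchy's formula, Lemma 1(b) and unfolding the sum over $n$ give
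$$|h_j|\le\frac1{2\pi}\int_{\partial\mathcal D_b}|h|\,|d\varphi_b|\le C_\delta\frac\nu\kappa\int_{\mathbb R}\frac{(1+x^2/b^2)^3}{b\cosh(\pi x/2b)}\,dx\le C_\delta\frac\nu\kappa .$$

Keeping only the factor $n=0$ in (4) gives $1-\varphi_b(t_1)\ge e^{-\pi\theta_1/b}\ge q^{\delta-1}$. The truncation error at $t_1$ is therefore at most $C_\delta(\nu/\kappa)\,q\exp(-q^\delta)$.

Finally, $\kappa t_1$ is bounded below by a positive constant depending only on $\delta$. Lemma 1(a) then gives $h(t_1)\ge t_1\nu/(1+\kappa t_1)\ge c_\delta\nu/\kappa$. ∎

By Theorem 3 and Lemma 1(a), for large $q$ we may apply (5) with
$$\lambda_+=1+\eta_q,\qquad\lambda_-=\frac{(1-\eta_q)t_1}{t_1+\kappa(1-t_1)}.$$
In Theorem 2(ii), a small $\delta$ gives $t_1=1$ eventually, which proves that part. In Theorem 2(i) we obtain
$$\mathcal E_{\rm add}\ge(4+o(1))\kappa^{-1}\tan^2\{(1-\delta)^2\theta\}.$$
As $\delta\downarrow0$, $\tan\{(1-\delta)^2\theta\}/\tan\theta\to1$ uniformly on $(0,\theta_0]$ for each $\theta_0<\pi/2$. This proves the guarantee in Theorem 2(i).

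### S2 Combining models

From now on a model is a pair $(\mathbb Z,m)$ satisfying (C2) and (C3). We rescale to $\|m\|=1$, which does not affect (3). Put $r(S)=\|T_Sm\|^2$, and let $\bar r(j)$ be its average over $|S|=j$. If $\mathbb Z$ is Gaussian and $m$ is linear, both kinds of submodel equal the linear projection.

**Lemma 2** *Condition (C3) holds for pairwise independent instruments, and for jointly Gaussian scalar instruments whose covariance matrix has condition number at most $\kappa$. It is preserved when each $Z_k$ is replaced by a function of $Z_k$. If independent $\mathbb Z$ and $\mathbb Z'$ satisfy it, so does $((Z_k,Z_k'))_k$.*

*Proof.* The claims on pairwise independence and on functions are immediate.

The Gaussian argument is that of Guo and Zhang (2022). The correlation matrix $\Sigma$ satisfies $\Delta\preceq\Sigma\preceq\kappa\Delta$ for a positive diagonal $\Delta$. By the Schur product theorem, so does each entrywise power of $\Sigma$. Hermite expansion gives (C3) with $|f|_k^2=\Delta_{kk}\|f\|^2$.

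For the last claim, let $\bar f_k=E(f_k\mid Z_k')$ and use the squared norm $(|\bar f_k|_k')^2+E|f_k(\cdot,Z_k')-\bar f_k(Z_k')|_k^2$. Decomposing the variance of $\sum_kf_k$ conditionally on $\mathbb Z'$ gives (C3). ∎

Given finitely many models with the same $d$, and probabilities $\pi_i$, form their *mixture* by concatenating independent copies and setting $m=\sum_i\sqrt{\pi_i}\,m_i$. Conditioning on the $i$th copy shows that $T_Sm_i$ is unchanged by the concatenation. Hence $r=\sum_i\pi_ir_i$, and

$$\Big\|m-\sum_S\omega_ST_Sm\Big\|^2=\sum_i\pi_i\Big\|m_i-\sum_S\omega_ST_Sm_i\Big\|^2\ge\sum_i\pi_i\Big(1-\sum_S\omega_Sr_i(S)\Big)^2. \tag{7}$$

**Lemma 3** *Suppose finitely many models with the same $d\ge q$ satisfy*
$$\inf_{x\in\mathbb R^q}\max_i\Big|1-\sum_{j=1}^qx_j\bar r_i(j)\Big|>\eta\ge0 .$$
*Then some smooth linear model satisfying (C3) has $\operatorname{eff}<1-\eta^2$.*

*Proof.* *Step 1: one model for all weights.* By the minimax theorem, there are probabilities $\pi_i$ with $\inf_x\sum_i\pi_i(1-\sum_jx_j\bar r_i(j))^2>\eta^2$. Mix all $d!$ relabelings of each model, with probabilities $\pi_i/d!$. By (7) and Jensen's inequality over the relabelings, the mixture has $\operatorname{eff}<1-\eta^2$.

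*Step 2: linear independence.* For each set $U$ with $1\le|U|\le q$, mix in the Gaussian model with covariance $I+\alpha\mathbf 1_U\mathbf 1_U^\top$, where $\alpha=(\kappa-1)/q$, and with $m\propto\sum_{k\in U}Z_k$. Give these models probabilities small enough to keep the strict inequality. In the model for $U$, $r(S)$ is proportional to $\phi(|S\cap U|)$, where $\phi(j)=j/(1+\alpha j)$. The forward differences $\Delta^j\phi(0)$, $j\ge1$, are all nonzero.

Suppose $\sum_{1\le|S|\le q}\omega_ST_Sm=0$. Taking inner products with the added components and using Newton's formula gives
$$\sum_{\emptyset\ne U'\subset U}\Delta^{|U'|}\phi(0)\sum_{S\supset U'}\omega_S=0\quad\text{for every such }U .$$
Induction on $|U|$ gives $\sum_{S\supset U}\omega_S=0$, and downward induction gives $\omega=0$. Thus the $T_Sm$ are linearly independent. It follows that (3) is continuous under small $L^2$ changes of $m$ and the $T_Sm$.

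*Step 3: scalar instruments.* Write $m=\sum_kf_k$. For each $k$, take increasing finite partitions that generate $\sigma(Z_k)$. Let $V_k$ be the conditional mean of $f_k$ given the partition, perturbed by a vanishing amount so that it takes distinct values on distinct cells, and then centered. As the partitions refine, $\sum_kV_k\to m$. The submodel spaces increase to dense subspaces of the original ones, so their projections converge strongly. We may therefore assume that the instruments are finitely valued scalars $V_k$ and that $m=\sum_kV_k$.

*Step 4: smoothing.* Given $V$, draw the $Z_k$ independently from $N(V_k,\tau^2)$, truncated to a fixed compact interval with all values of $V_k$ in its interior. Their joint density is positive and $C^\infty$ on a cube, and $\sum_kZ_k\to m$ in $L^2$ as $\tau\to0$.

Conditioning on $V$ maps the range of $T_S^Z$ into that of $T_S^V$, so $T_S^Zm=T_S^ZT_S^Vm$. Rounding $Z_k$ recovers $V_k$ with probability tending to one, so the distance from $T_S^Vm$ to the range of $T_S^Z$ tends to zero. Hence $T_S^Zm\to T_S^Vm$. Take $\tau$ small and center the $Z_k$. Lemma 2 preserves (C3) at every step. ∎

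We will use the following fact twice. The function $\min_x\max_i|1-x^\top v_i|$ is continuous at any finite family $(v_i)$ that spans $\mathbb R^q$, because the minimizers stay bounded near such a family.

### S3 Proof of the converse in Theorem 1

For $\lambda=\kappa$ and $\lambda=\kappa^{-1}$, take the Gaussian model with covariance $I+(\lambda-1)\mathbf 1\mathbf 1^\top/d$ and $m\propto\sum_kZ_k$. It has
$$\bar r(j)=\frac{\lambda j}{d+(\lambda-1)j}.$$

For each $i=2,\dots,q$, take a uniformly random polynomial of degree less than $i$ over a prime field with more than $d$ elements, and let $Z_k$ be its value at $k$. Any $i$ of these values are independent and determine the others. In particular, (C3) holds. Let $m=d^{-1/2}\sum_kf(Z_k)$, where $f(Z_k)$ is centered with unit variance. For fully nonparametric submodels, $\bar r(j)=j/d$ when $j<i$, and $\bar r(j)=1$ when $j\ge i$.

Replace $x_1$ by $dx_1$ and let $d\to\infty$. The linear forms in Lemma 3 converge to
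$$\kappa x_1,\qquad\kappa^{-1}x_1,\qquad x_1+x_i+\dots+x_q\quad(2\le i\le q).$$
These forms span, and the first two force the min-max to be at least $(\kappa^2-1)/(\kappa^2+1)$. Lemma 3 therefore applies, for large $d$, with any smaller $\eta$. This proves Theorem 1. ∎

### S4 Limit profiles

In the rest of the paper $T=P$. Let $\mathcal E^0\ge\mathcal E_{\rm add}$ be the infimum of (3) over smooth linear models satisfying (C3).

The *profile* of a model is
$$h(t)=\langle m,F(t)m\rangle=\sum_j\binom dj\bar r(j)\,t^j(1-t)^{d-j}.$$
A *limit profile* is a pointwise limit on $[0,1)$ of profiles of models with $d$ instruments, as $d\to\infty$ with $\kappa$ fixed. By Lemma 1(b) and Vitali's theorem, the convergence extends locally uniformly to $\mathcal D_a$. In particular, the Taylor coefficients at zero converge.

**Lemma 4** *Let $\mu$ be a finitely supported probability measure. Suppose its support and a point $y_*$ lie in a positive interval whose endpoints have ratio $\kappa$. Define $\gamma(t)\ge0$ by*
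$$t=\int\frac{y\gamma}{1+y\gamma}\,\mu(dy).$$
*Then $y_*\gamma(t)/(1+y_*\gamma(t))$ is a limit profile.*

*Proof.* We recall the standard random matrix argument. Let $\Lambda=\operatorname{diag}(y_1,\dots,y_d)$ have entries in the interval, with $y_1=y_*$ and empirical distribution tending to $\mu$. For an orthogonal matrix $O$ and $W\sim N(0,I_d)$, take $\mathbb Z=O\Lambda^{1/2}W$ and $m=W_1$. The Haar average over $O$ of the vector $(r(S))_S$ is a finite convex combination of such vectors, so a mixture realizes it.

For $|S|=j$, this average is the mean first diagonal entry of the projection onto the row space of $G\Lambda^{1/2}$, where $G$ is a $j\times d$ standard Gaussian matrix with columns $G_i$. Put $\Sigma=\sum_iy_iG_iG_i^\top$ and $\Sigma_i=\Sigma-y_iG_iG_i^\top$. The $i$th diagonal entry equals $y_i\gamma_i/(1+y_i\gamma_i)$, where $\gamma_i=G_i^\top\Sigma_i^{-1}G_i$.

Let $j/d\to t\in(0,1)$. The least singular value of a $j\times(d-1)$ standard Gaussian matrix exceeds $\sqrt{d-1}-\sqrt j-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001). So $\max_i\|\Sigma_i^{-1}\|=O(1/d)$ with probability tending to one. Exponential concentration of Gaussian quadratic forms, together with $|\operatorname{tr}\Sigma_i^{-1}-\operatorname{tr}\Sigma^{-1}|\le\|\Sigma_i^{-1}\|$, gives $\max_i|\gamma_i-\operatorname{tr}\Sigma^{-1}|\to0$ in probability.

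The diagonal entries sum to $j$, which forces $\operatorname{tr}\Sigma^{-1}\to\gamma(t)$ in probability. Bounded convergence and binomial averaging over $j$ finish the proof. ∎

We need three families of limit profiles. Let
$$\Phi_\lambda(t)=\frac{\lambda t}{1+(\lambda-1)t},$$
the map that multiplies the odds $t/(1-t)$ by $\lambda$.

*One-point measures* give $\Phi_\lambda$ for every $\lambda\in[\kappa^{-1},\kappa]$.

*Two-point measures* $\mu=(1-s)\delta_1+s\delta_\kappa$, $0<s<1$, give profiles $h_s^-$ for $y_*=1$ and $h_s^+$ for $y_*=\kappa$. Since $sh_s^++(1-s)h_s^-=t$, we can write

$$h_s^+(t)=t+\frac{K(s,t)}s,\qquad h_s^-(t)=t-\frac{K(s,t)}{1-s}. \tag{8}$$

Their odds have ratio $\kappa$, which means $K/(\kappa-1)=\{t(1-s)-K\}\{s(1-t)-K\}$. Put $x=1-2s$, $y=1-2t$ and $z=\cosh a$. The root that vanishes at $t=0$ is

$$K=\frac14\Big[z-xy-\sqrt{(z-xy)^2-(1-x^2)(1-y^2)}\Big]. \tag{9}$$

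It is analytic near $[0,1]^2$.

*Rescaled two-point profiles.* Suppose $\kappa=M\kappa_0$ with $M\ge1$ and $\kappa_0>1$, and let $h_s^\pm$ be formed with $\kappa_0$. Then $h_s^\pm\circ\Phi_M$ is a limit profile for $\kappa$.

To see this, take a symmetric $2\times2$ matrix $\Lambda$ whose spectral measure at the first basis vector is $(1-s)\delta_1+s\delta_{\kappa_0}$. The equation for $\gamma$ reads $1-t=[(I+\gamma\Lambda)^{-1}]_{11}$, that is,
$$\frac t{1-t}=\gamma\Lambda_{11}-\frac{\gamma^2\Lambda_{12}^2}{1+\gamma\Lambda_{22}}.$$
Multiplying the first row and column of $\Lambda$ by $M^{-1/2}$ divides the right side by $M$. The new spectrum lies in $[1/M,\kappa_0]$, as do both choices of $y_*$. Apply Lemma 4 to the new spectral measure.

A *$q$-functional* is a real linear combination of the Taylor coefficients of orders $1,\dots,q$ at zero.

**Lemma 5** *There is a $q$-functional $L$ such that $\mathcal E^0/2\le L(h)\le2$ for every limit profile $h$.*

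*Proof.* It suffices to find $L$ with $|1-L(h)|\le\eta$ for all limit profiles, where $\eta=\sqrt{1-\mathcal E^0}$. The coefficient vectors $(\lambda(1-\lambda)^{j-1})_{j\le q}$ of the $\Phi_\lambda$ span $\mathbb R^q$. So finitely many of these closed constraints already define a compact set.

If no $L$ exists, some finite spanning family of limit profiles has $\min_L\max_i|1-L(h_i)|>\eta$. By continuity, the same holds for their approximating profiles at a common large $d$. The first $q$ coefficients of a profile are an invertible triangular transform of $\bar r(1),\dots,\bar r(q)$, and the transform depends only on $d$. Lemma 3 then gives a smooth linear model with efficiency below $\mathcal E^0$, a contradiction. ∎

### S5 Functionals bounded on the two-point profiles

Define polynomials $\tau_n$ by $\tau_n(\sin^2(w/2))=\cos nw-1$. By Markov's inequality, their $C^2[0,1]$ norms are $O(n^4)$.

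**Lemma 6** *Let $L$ be a $q$-functional with $|L(h_s^\pm)|\le2$ for all $s$. For a polynomial $p$ of degree $n$ with $p(0)=0$,*

$$|L(p)|\le2|p'(1)|+2\int_0^1s|p''(s)|\,ds+(e^{na}-1)\sup_{[0,1]}|p''|. \tag{10}$$

*If $b>a$ and $g$ is analytic on $\mathcal D_b$ with $g(0)=0$, then, for an absolute constant $C$,*

$$|L(g)|\le C(b-a)^{-5}\sup_{\mathcal D_b}|g|. \tag{11}$$

*Proof.* Let $p_j$ be the degree $j$ orthogonal polynomial for the weight $1-x^2$ on $[-1,1]$, normalized by $p_j(1)=1$. Let $U$ be uniform on the unit sphere of $\mathbb R^5$, and let $v$ be a unit vector with first coordinate $y$. The density of $U_1$ is $\frac34(1-x^2)$. Given $U_1=x$, the product $U^\top v$ equals $xy+\sqrt{(1-x^2)(1-y^2)}$ times a variable with the semicircle law on $[-1,1]$, the factor multiplying the square root only. The Stieltjes transform of that law turns (9) into
$$K=\tfrac18(1-x^2)(1-y^2)\,E\{(z-U^\top v)^{-1}\mid U_1=x\}.$$

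The Funk–Hecke formula states that $E\{f(U^\top v)p_j(U_1)\}=p_j(y)E\{f(U_1)p_j(U_1)\}$ for continuous $f$. It gives

$$\int_0^1K(s,t)p_j(1-2s)\,ds=\lambda_j\,t(1-t)p_j(1-2t),\qquad\lambda_j=\frac14\int_{-1}^1\frac{(1-x^2)p_j(x)}{z-x}\,dx. \tag{12}$$

Rodrigues' formula and $j$ integrations by parts yield
$$\lambda_j=\frac1{2(j+1)}\int_{-1}^1\Big\{\frac{1-x^2}{2(z-x)}\Big\}^{j+1}dx .$$
The function in braces is at most $(1+x)/2$. It is concave, vanishes at $\pm1$ and equals $e^{-a}$ at $x=e^{-a}$, so it dominates a tent of height $e^{-a}$. Hence

$$e^{-(j+1)a}\le(j+1)(j+2)\lambda_j\le1. \tag{13}$$

Write $p(1)t-p(t)=t(1-t)\sum_{j\le n-2}c_jp_j(1-2t)$. The differential equation for $p_j$ gives $p''(s)=\sum_j(j+1)(j+2)c_jp_j(1-2s)$. Put $\phi(s)=\sum_j\lambda_j^{-1}c_jp_j(1-2s)$. By (12) and (8),
$$p(t)=p(1)t-\int_0^1K\phi\,ds=p'(1)t-\int_0^1sp''(s)h_s^+(t)\,ds-\int_0^1K(\phi-p'')\,ds .$$

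Apply $L$. By (8), $|L(t)|\le2$ and $|L(K(s,\cdot))|\le4s(1-s)$. By orthogonality and (13), the norm of $\phi-p''$ in $L^2(s(1-s)ds)$ is at most $e^{na}-1$ times that of $p''$. The Cauchy–Schwarz inequality gives (10).

In particular, $|L(\tau_n)|\le Cn^4e^{na}$. The Chebyshev expansion $g=\sum_{n\ge1}g_n\tau_n$ converges locally uniformly in $\mathcal D_b$, with $|g_n|\le2e^{-nb}\sup|g|$. Summing over $n$ gives (11). ∎

The next lemma is where the restriction to $q$ coefficients matters. Put
$$\psi_c(t)=c\,\Phi_{1/c}(t)=\frac t{1-t+t/c}.$$

**Lemma 7** *Consider a sequence with $\kappa\to\infty$, $\theta\to\theta_0\in(0,\pi/2)$ and $c\ge\kappa$, and $q$-functionals $L$ as in Lemma 6. Along a subsequence, $L(p)\to L_\infty(p)$ for every polynomial vanishing at zero. The limit extends to functions in $C^2[0,1]$ vanishing at zero, with*

$$|L_\infty(f)|\le2|f'(1)|+2\int_0^1s|f''(s)|\,ds. \tag{14}$$

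*Along this subsequence, $L(\psi_c)\to L_\infty(f)$ for every $f\in C^\infty[0,1]$ that equals $t/(1-t)$ on a relative neighborhood of $[0,\sin^2\theta_0]$.*

*Proof.* Since $a\to0$, a diagonal argument and (10) give $L_\infty$ and (14).

Choose $\theta'\in(\theta_0,\pi/2)$ such that $f=t/(1-t)$ near $[0,\sin^2\theta']$. Set $b=(1+\delta)a$, where $\delta>0$ is fixed and $(1+\delta)\theta_0<\theta'$.

The functions $f_c=f/(1+f/c)$ converge to $f$ in $C^\infty[0,1]$ and equal $\psi_c$ near $[0,\sin^2\theta']$. Write $f_c=\sum_{n\ge1}\alpha_n\tau_n$. The $\alpha_n$ decrease faster than every power of $n$, uniformly along the sequence. Let $p=\sum_{n\le1/a}\alpha_n\tau_n$. Since $|L(\tau_n)|\le Cn^4$ for $n\le1/a$, dominated convergence gives $L(p)\to L_\infty(f)$. It remains to prove that $L(g)\to0$ for $g=\psi_c-p$.

View $g$ as a function of $w=x+iy$, with $|x|\le\pi$ and $|y|\le b$. On the real segment $|x|\le2\theta'$, it is the tail of the cosine series, so its derivatives of orders $0$ to $5$ are $O(a^6)$. On the rectangle $|x|\le2\theta'$, its sixth derivative is $O(1)$. Indeed, $\psi_c$ stays away from its pole there, and $nb\le1+\delta$ in every term of $p$. Taylor's formula gives

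$$g=O(a^6)\qquad(|x|\le2\theta',\ |y|\le b). \tag{15}$$

The only pole of $g$ in the $t$-plane is the simple pole $\zeta=c/(c-1)$, which corresponds to $x=\pi$ and $|y|\le a$. Its distance from $\partial\mathcal D_b$ is at least $(\cosh b-\cosh a)/2$. Hence $g=O(a^{-2})$ on $\partial\mathcal D_b$.

Every factor of (4) has modulus at most one on the strip. For $2\theta'\le|x|\le\pi$, it follows that
$$|1-\varphi_b^{\,q}|\le q\sum_n\Big|\cosh\frac{\pi(w-2\pi n)}{4b}\Big|^{-2}=O(qe^{-\pi\theta'/b})=O(e^{-c_1/a})$$
for some $c_1>0$, because $\log q=(\pi\theta_0+o(1))/a$. This bound applies in particular at $\zeta$. The function
$$\chi=1-\{\varphi_b/\varphi_b(\zeta)\}^q$$
is therefore $O(1)$ on the closed ellipse and $O(e^{-c_1/a})$ where $|x|\ge2\theta'$.

Since $\chi(\zeta)=0$, the product $g\chi$ is analytic on $\mathcal D_b$. By (15), the boundary bounds and the maximum principle, $\sup|g\chi|=O(a^6)$. Moreover, $g\chi-g=O(t^{q+1})$ at zero, so $L(g)=L(g\chi)$. Now (11) gives $L(g)=O(a)$. ∎

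### S6 Proof of the converse in Theorem 2

Take $L$ from Lemma 5, so that

$$\mathcal E^0\le2L(\Phi_{1/\kappa}). \tag{16}$$

By passing to subsequences, it suffices to treat the case in which $\theta$ converges.

We use the following test functions. Given $\theta_0\in(0,\pi/2)$, let $t_0=\sin^2\theta_0$ and choose $t_2\in(t_0,1)$. Let $u$ be smooth and nonincreasing, equal to one near $[0,t_0]$ and to zero on $[t_2,1]$. Put $f(t)=\int_0^tu(s)(1-s)^{-2}ds$. Then $f$ is nondecreasing and admissible in Lemma 7, and

$$f(1)\le\frac{t_2}{1-t_2},\qquad f'(1)=0,\qquad\int_0^1s|f''|\,ds\le t_2\Big\{\frac2{(1-t_2)^2}-1\Big\}. \tag{17}$$

*Case 1: $\theta\to\theta_0>0$.* Fix $1\le j\le n$ and $\lambda>0$. With independent standard normal $W_0,\dots,W_{n-1}$, set $m=W_0$ and
$$Z_k=W_0+\lambda\sum_{i=1}^{j-1}k^iW_i+\lambda^{-1}\sum_{i=j}^{n-1}k^iW_i,\qquad1\le k\le n .$$
The Vandermonde matrix is invertible, so $m$ is linear in $\mathbb Z$ and (C3) holds for large $\kappa$. Adding independent instruments leaves the profile unchanged. It is therefore a polynomial limit profile, and $L_\infty$ is at most $2$ on it.

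Now let $\lambda\to\infty$. If $|S|\ge j$, polynomial interpolation at zero recovers $W_0$ with error $O(1/\lambda)$, so $r(S)\to1$. If $1\le|S|<j$, the matrix $(k^i)_{k\in S,\,1\le i<j}$ has full row rank while $\operatorname{Cov}(m,Z_k)=1$, so $r(S)=O(\lambda^{-2})$. The profiles thus converge coefficientwise to $b_{n,j}(t)=\Pr\{\operatorname{Bin}(n,t)\ge j\}$. Hence $L_\infty(b_{n,j})\le2$.

The Bernstein polynomials of $f$ are
$$\sum_{j=1}^n\{f(j/n)-f((j-1)/n)\}\,b_{n,j},$$
and they converge to $f$ in $C^2$. The coefficients are nonnegative, so $L_\infty(f)\le2f(1)$. By (16), (17) and Lemma 7 with $c=\kappa$,
$$\limsup\kappa\,\mathcal E^0\le\frac{4t_2}{1-t_2}.$$
Letting $t_2\downarrow t_0$ gives the bound $4\tan^2\theta_0$.

*Case 2: $\theta\to0$.* Fix any $\theta_0\in(0,\pi/2)$, and put
$$\kappa_0=\Big(\frac{2\log q}{\pi\theta_0}\Big)^2,\qquad M=\frac\kappa{\kappa_0}=\frac{\theta_0^2}{\theta^2}.$$
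Then $\kappa_0\to\infty$, and $M\ge1$ eventually. Define the $q$-functional $L_0(g)=L(g\circ\Phi_M)$. By the rescaling in S4 and Lemma 5, it is bounded by $2$ on the two-point profiles for $\kappa_0$.

With $c=M\kappa$ we have $\Phi_{1/\kappa}=c^{-1}\psi_c\circ\Phi_M$. So (16) becomes
$$\frac{\kappa\,\mathcal E^0}{\theta^2}\le\frac{2L_0(\psi_c)}{\theta_0^2}.$$
Apply Lemma 7 to $L_0$, with $\kappa_0$ in place of $\kappa$. Using (14) and (17), and letting $t_2\downarrow t_0$, we obtain
$$\limsup\frac{\kappa\,\mathcal E^0}{\theta^2}\le\frac{4\sin^2\theta_0}{\theta_0^2}\Big(\frac2{\cos^4\theta_0}-1\Big).$$
The right side tends to $4$ as $\theta_0\downarrow0$.

In both cases, $\mathcal E_{\rm add}\le\mathcal E^0\le(4+o(1))\kappa^{-1}\tan^2\theta$. Together with S1, this proves Theorem 2. ∎
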